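# Active Learning with Maximum Model Change under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Model Change (MMC) strategy labels points inside the margin of the current classifier. Its convergence theorem requires separable labels and allows about $R^2/\rho^2$ label requests on data of radius $R$ and margin $\rho$. In this paper, we weaken the hypothesis and sharpen the bound by changing the update rule. Each label may be wrong with a point-dependent probability of up to $\eta<1/2$, and no point is queried twice. On every pool in $\mathbb R^d$, the new method converges after
$$O\!\left(\frac{d}{(1-2\eta)^2}\ln\Big(1+\frac{R^2}{d\rho^2}\Big)\right)$$
requests in expectation, and it runs in polynomial time. For small margins, we prove a matching lower bound when the queried points are supplied adversarially. On isotropic log-concave data, the method reaches error $\epsilon$ with $O(d\ln(1/\epsilon)/(1-2\eta)^2)$ labels, for small $\epsilon$ and fixed confidence. This is minimax optimal and removes the extra logarithmic factors of earlier efficient algorithms.

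**Keywords:** Active Learning, Maximum Model Change, Massart Noise.

## 1 Introduction

An active learner saves annotation effort by deciding which examples to label. For linear classifiers such as Support Vector Machines (SVMs), the usual choice is an example near the current boundary [2]. Two questions follow: how many requests does this take, and what happens when some answers are wrong?

Cai et al. [1] answered the first question for their MMC strategy. Suppose that $\|x\|\le R$ and $y\,w^*\!\cdot x\ge\gamma_0$ for every example, that $\|w^*\|=N$, and that the initial model has norm $M$. Omitting a slack parameter, their bound on the number of label requests is
$$O\!\left(\frac N{\gamma_0}\Big(M+N+\frac{NR^2}{\gamma_0}\Big)\right).\tag{1}$$
In terms of the geometric margin $\rho=\gamma_0/N$, the last term is $R^2/\rho^2$. Cutting-plane methods reduce this to $O(d\ln(R/\rho))$, but a single wrong label can cut off the target for good.

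We obtain the better of the two rates while tolerating noise. Throughout, write
$$\tau=1-2\eta,\qquad \Lambda(r)=d\ln\Big(1+\frac{R^2}{dr^2}\Big)\le\frac{R^2}{r^2}.$$
The contributions are the following.

- We give a robust version of MMC that converges on every pool after $O(\Lambda(\rho)/\tau^2)$ requests in expectation. To our knowledge, this is the first polynomial-time bound under persistent noise that is linear in $d$ and logarithmic in $1/\rho$.
- We show that the same update attains the minimax label complexity under isotropic log-concave distributions.
- We bound the sample size of its passive counterpart for arbitrary distributions with a margin.

Section 2 reviews earlier work, and Section 3 presents the algorithm. Section 4 contains the analysis. Section 5 treats the simple margin rule, Section 6 proves lower bounds, and Section 7 concludes.

## 2 Related Work

### 2.1 Active Learning with Clean Labels

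1. **Perceptron-type methods.** Bound (1) follows Novikoff's argument [3]. Margin coresets [4] and stochastic-gradient uncertainty sampling [5] also have guarantees that are polynomial in $1/\rho$.
2. **Cutting-plane methods.** The center of gravity of the version space needs $O(d\ln(R/\rho))$ cuts [6]. It has been used for active learning in [7, 8]. Every cut must be correct.
3. **Limits.** A margin alone does not ensure that few labels determine the labels of the whole pool [9]. Distribution-free convergence theorems, including (1) and our Theorem 1, therefore count requests and do not certify accuracy.

### 2.2 Learning with Noisy Labels

1. **Noisy search.** Generalized binary search handles noise by reweighting hypotheses [10]. For halfspaces these weights are not log-concave, and we know of no polynomial-time implementation. Repairing each cut by a majority vote costs an extra logarithm and needs repeated independent labels for one point.
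2. **Distribution-specific methods.** Margin-based active learning is well understood for clean log-concave data [11]. Under bounded noise on the uniform sphere, Yan and Zhang [12] use
$$O\big(d\tau^{-2}\ln(1/\epsilon)\,[\ln(d/\tau)+\ln(1/\delta)+\ln\ln(1/\epsilon)]\big)$$
labels. They also prove that $\Omega(d\tau^{-2}\ln(1/\epsilon))$ labels are necessary for $d>4$ and sufficiently small $\epsilon,\delta$. Zhang and Li [13] obtain $d\tau^{-2}$ times polylogarithmic factors for a class containing the isotropic log-concave distributions.
3. **Distribution-free passive methods.** Error $\eta+\epsilon$ is attainable in polynomial time [15, 16]. With a margin, $\tilde O(R^2/(\rho^2\epsilon^2))$ examples suffice [17, 18].

Our method borrows several ideas. The leaky linear loss comes from [14, 15], and dividing it by a margin is used in [16–18]. Relative entropy from a Gaussian comparator is a standard potential for Bayesian prediction [19]. Paes Leme, Podimata and Schneider [20] query the centroid of a log-concave density in corrupted contextual search. The new step here is to divide the leaky loss by the *mean absolute margin under the current density*. Every request then makes a fixed amount of progress, whatever the current scale of uncertainty.

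## 3 Robust Maximum Model Change

### 3.1 Training with Noisy Labels

Let $\mathcal U\subset\mathbb R^d$ be the pool and $u$ an unknown unit vector. Each point is queried at most once. Conditionally on everything that precedes the request, the label of $x$ satisfies
$$\Pr[y=\operatorname{sign}(u\cdot x)]\ge1-\eta,\tag{2}$$
where $\eta<1/2$ is known. This is bounded, or Massart, noise. It includes labels drawn independently once and for all, with unknown flip probabilities $\eta(x)\le\eta$.

The model is a density $p$ over weight vectors $\theta\in\mathbb R^d$, initially $p_0=\mathcal N(0,I)$. Put
$$a_p(z)=\mathbb E_p|\theta\cdot z|.$$
Given a vector $z$, a label $y$, a step size $\kappa>0$, a leak $\beta\in[0,1]$ and a positive scale $s\ge a_p(z)$, the update is
$$p^+(\theta)=\frac{p(\theta)}Z\exp\Big(\frac\kappa s\big(y\,\theta\cdot z-\beta|\theta\cdot z|\big)\Big),\tag{3}$$
where $Z$ normalizes. The exponent is concave in $\theta$, so the model stays log-concave.

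Linear images of log-concave laws are log-concave. By Borell's lemma [21], there is an absolute constant $K\ge1$ such that every nonzero real log-concave variable $\xi$ satisfies
$$\mathbb E\exp\big(|\xi|/(K\,\mathbb E|\xi|)\big)\le2.\tag{4}$$

The classifier is any unit vector $w$ that is *balanced*, meaning that
$$|\mathbb E_p\,\theta\cdot z|\le\tfrac\tau8\,a_p(z)\quad\text{for all }z\perp w.\tag{5}$$
The direction of the mean of $p$ is balanced, and the tolerance allows us to estimate it. If the mean is zero, every direction is balanced. In particular, an existing SVM can serve as the first classifier.

**Algorithm 1. Robust MMC**

**Input:** pool $\mathcal U$, noise bound $\eta$, band half-width $\gamma>0$, floor $\zeta\ge0$ (by default $\zeta=0$).

1. Set $p=p_0$, $\beta=\tau/2$ and $\kappa=\tau/(32K^2)$.
2. Find a balanced unit vector $w$, and let $\Omega=\{x\in\mathcal U:|w\cdot x|<\gamma\}$.
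3. If $\Omega$ is empty, return $w$. Otherwise select $x\in\Omega$ of largest norm.
4. Put $z=x-(w\cdot x)w$. Choose $s$ with $a_p(z)+\zeta\le s\le2(a_p(z)+\zeta)$.
5. Request the label $y$ of $x$, remove $x$ from $\mathcal U$, apply (3), and go to step 2.

Step 3 is the selection rule of [1]. The band is measured with a unit vector, so it cannot be emptied by rescaling the model.

### 3.2 Model Change Computation

We track the model through its relative entropy from a Gaussian centered on the target ray. For $\lambda,\sigma>0$, which are used only in the analysis, let
$$Q=\mathcal N(\lambda u,\sigma^2I),\qquad G(p)=\mathrm{KL}(Q\,\|\,p)\ge0.$$
Then
$$G(p_0)=\tfrac12\big(\lambda^2+d\sigma^2-d-d\ln\sigma^2\big).\tag{6}$$
For any $r>0$, the choice
$$\sigma^2=\Big(1+\frac{R^2}{dr^2}\Big)^{-1},\qquad\lambda=\frac{\sigma R}r\tag{7}$$
gives $\lambda^2+d\sigma^2=d$, and hence $G(p_0)=\Lambda(r)/2$.

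**Lemma 1.** *Let $z\neq0$, $a=a_p(z)\le s$ and $\kappa\le1/(2K)$. Then*
$$G(p^+)-G(p)\le\frac\kappa s\Big(y\,\mathbb E_p\theta\cdot z-\beta a+4K^2\kappa a\Big)-\frac\kappa s\Big(\lambda y\,u\cdot z-\beta\,\mathbb E_Q|\theta\cdot z|\Big).\tag{8}$$
*In Algorithm 1, this implies*
$$G(p^+)-G(p)\le\frac\kappa s\Big(-\frac{\tau a}4-\lambda y\,u\cdot z+\frac{\tau\lambda}2|u\cdot z|+\frac{\tau\sigma}2\|z\|\Big).\tag{9}$$

*Proof.* Let $V(\theta)$ be the exponent in (3). By definition,
$$G(p^+)-G(p)=\ln Z-\mathbb E_QV.$$
Put $Y=|\theta\cdot z|/(Ka)$ and $b=2K\kappa a/s\le1$, so that $|V|\le bY$. By (4),
$$Z=\mathbb E_pe^V\le1+\mathbb E_pV+b^2\sum_{j\ge2}\frac{\mathbb E_pY^j}{j!}\le1+\mathbb E_pV+b^2.$$
Since $\ln Z\le Z-1$ and $b^2\le4K^2\kappa^2a/s$, we obtain (8).

In Algorithm 1 we have $z\perp w$. By (5), the first bracket in (8) is at most $(\frac18-\frac12+\frac18)\tau a=-\tau a/4$. Finally, $\mathbb E_Q|\theta\cdot z|\le\lambda|u\cdot z|+\sigma\|z\|$. □

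### 3.3 Computational Complexity

After $t$ updates, $p\propto\exp(-\|\theta\|^2/2-F(\theta))$, where $F$ is an explicit sum of $t$ convex terms. We first check that this density is not too badly scaled.

Let $F$ be $L$-Lipschitz and let $v$ be a unit vector. Integration by parts gives $\mathbb E(\theta\cdot v)^2\le1+L\,\mathbb E|\theta\cdot v|$, so $\mathbb E(\theta\cdot v)^2\le(1+L)^2$. The density of $\theta\cdot v$ is at most $\frac12\mathbb E|\partial_v\ln p|\le1+L$, and hence $a_p(v)\ge1/(4(1+L))$. One update therefore multiplies $1+L$ by at most $1+8\kappa$. Thus $\ln(1+L)=O(t)$.

The rounding and sampling algorithms for log-concave densities [22, 23] take time polynomial in the dimension, the logarithm of these scale bounds, and the inverse total variation error. They therefore sample $p$ in polynomially many arithmetic operations.

Let $S=\mathbb E_p\theta\theta^{\mathsf T}$. By (4), $z^{\mathsf T}Sz\le2K^2a_p(z)^2$. The error of the mean of $n$ samples has expected squared $S^{-1}$-norm at most $d/n$. By Markov's inequality, $O(d/(\tau^2\delta'))$ samples give a direction satisfying (5) with probability $1-\delta'$. Chebyshev's inequality likewise gives $a_p(z)$ to any required relative accuracy.

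Allow failure probability proportional to $\delta'/t^2$ in round $t$. The implementation then coincides with a valid run of Algorithm 1 except with probability $\delta'$. Its time is polynomial in $d$, $|\mathcal U|$, $1/\tau$ and $1/\delta'$.

## 4 Theoretical Analysis

### 4.1 Convergence on Arbitrary Pools

**Theorem 1. (Convergence property)** *Suppose that $\|x\|\le R$ and $|u\cdot x|\ge\rho$ for all $x\in\mathcal U$, and that the labels satisfy (2). Run Algorithm 1 with $0<\gamma<\rho$ and $\zeta=0$. It returns a unit vector $w$ with $|w\cdot x|\ge\gamma$ for every remaining unlabeled point, and its number of label requests $\mathcal A$ satisfies*
$$\mathbb E\mathcal A\le\frac{128K^2}{(1-2\eta)^2}\;d\ln\Big(1+\frac{R^2}{d(\rho-\gamma)^2}\Big).\tag{10}$$
*If $\eta=0$, the bound holds for every run. The conclusions hold for every rule of selecting a point of $\Omega$. The bound also holds when band points satisfying the hypotheses are supplied adaptively.*

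*Proof.* Take $Q$ from (7) with $r=\rho-\gamma$, and consider one request. Since $|u\cdot z-u\cdot x|\le|w\cdot x|<\gamma$, the numbers $u\cdot z$ and $u\cdot x$ have the same sign, and $|u\cdot z|\ge r$. Also $\|z\|\le R$.

Condition on everything that precedes the label, including $z$ and $s$. By (2), $\mathbb E[y\,u\cdot z]\ge\tau|u\cdot z|$. Inequality (9) gives
$$\mathbb E\,G(p^+)-G(p)\le\frac{\kappa\tau}s\Big(-\frac a4-\frac{\lambda r}2+\frac{\sigma R}2\Big)=-\frac{\kappa\tau a}{4s}\le-\frac{\kappa\tau}8.\tag{11}$$
Let $p_t$ be the model after $t$ requests, frozen once the algorithm stops. Summing (11), for every $T$ we get
$$0\le\mathbb E\,G(p_T)\le\frac{\Lambda(r)}2-\frac{\kappa\tau}8\,\mathbb E\min(\mathcal A,T).$$
Letting $T\to\infty$ yields $\mathbb E\mathcal A\le4\Lambda(r)/(\kappa\tau)$, which is (10). If $\eta=0$, then (11) holds without the expectation. The argument used nothing about how $x$ was chosen within the band. □

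With $\gamma=\rho/2$, the bound is $O(\Lambda(\rho)/\tau^2)$, because $\Lambda(r/2)\le4\Lambda(r)$. For clean labels, it is at most a constant times the last term of (1), it does not involve $M$, and it is logarithmic in $1/\rho$ in each fixed dimension. Three remarks complete the comparison.

1. **Misclassified points.** The proof in [1] also admits clean examples that are misclassified outside the band. So does ours. Let $w$ be the exact direction of the mean, and use $z=x$ for such an example. Then $y\,\mathbb E_p\theta\cdot z\le0$, so (9) and (11) remain valid.
2. **High probability.** Restart from $p_0$ on the remaining pool whenever a run exceeds twice the bound (10). By Markov's inequality, with probability $1-\delta$ there are at most $\lceil\log_2(1/\delta)\rceil$ runs.
3. **Unknown margin.** Try $\gamma_j=2^{-j}R$ for $j=1,2,\dots$, with a budget of $1024K^2\Lambda(\gamma_j)/\tau^2$ requests for run $j$. Once $\gamma_j\le\rho/2$, each run fails with probability at most $1/8$, while the budgets grow by a factor of at most 4. The expected total is $O(\tau^{-2}\min\{R^2/\rho^2,\ \Lambda(\rho)\ln(2R/\rho)\})$. The final half-width exceeds $\rho/4$ with probability at least $7/8$.

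### 4.2 Accuracy on Log-Concave Data

Next we drop the margin assumption and bound the error
$$\operatorname{err}(w)=\Pr_x[\operatorname{sign}(w\cdot x)\ne\operatorname{sign}(u\cdot x)].$$
Here the unlabeled points form an i.i.d. sequence, and step 3 selects the next point of the sequence that falls in the band.

**Theorem 2. (Label complexity)** *Let the points be drawn from an isotropic log-concave distribution on $\mathbb R^d$, $d\ge2$, with labels satisfying (2). Let $0<\epsilon\le1/\ln(8/\tau)$ and $0<\delta<1$. A polynomial-time procedure based on Algorithm 1 makes*
$$O\Big(\frac d{(1-2\eta)^2}\ln\frac1\epsilon\,\ln\frac2\delta\Big)$$
*label requests and, with probability at least $1-\delta$, returns $w$ with $\operatorname{err}(w)\le\epsilon$.*

*Proof.* We use standard bounds for isotropic log-concave laws [22, 24], with absolute constants $c,C>0$. One-dimensional marginal densities are at most 1. Two-dimensional marginal densities $f$ satisfy $f(\xi)\le Ce^{-c\|\xi\|}$ everywhere, and $f(\xi)\ge c$ for $\|\xi\|\le1/9$.

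Integrating these bounds shows that $\operatorname{err}(w)=O(\angle(w,u))$, and that a band of half-width $\gamma\le1/20$ has probability $\Theta(\gamma)$. It also gives absolute constants $q\in(0,1]$ and $B\ge1$ such that, for all orthonormal $w,v$,
$$\Pr\big[|v\cdot x|\ge\tfrac1{20}\ \big|\ |w\cdot x|<\gamma\big]\ge q,\qquad\mathbb E\big[(v\cdot x)^2\ \big|\ |w\cdot x|<\gamma\big]\le B^2.\tag{12}$$
In particular, $\mathbb E\|z\|\le B\sqrt d$ in every round, conditionally on the past.

*One run.* Let $\alpha=c_0\epsilon$ for a small absolute constant $c_0$, and set
$$\Delta=\frac\alpha{20},\qquad\lambda=\sqrt d,\qquad\zeta=\lambda\Delta,\qquad\gamma=\frac{q\tau\Delta}{640},\qquad\sigma=\frac{q\Delta}{160B}.$$
By (6), $G(p_0)=O(d\ln(1/\epsilon))$.

If $u\cdot z$ and $u\cdot x$ have different signs, then $|u\cdot z|\le\gamma$. In all cases, therefore,
$$\mathbb E_y[y\,u\cdot z]\ge\tau|u\cdot z|-2\gamma.$$
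Insert this in (9) and use $\zeta\le s\le2(a+\zeta)$:
$$\begin{aligned}
\mathbb E_yG(p^+)-G(p)&\le-\frac{\kappa\tau}s\Big(\frac a4+\frac{\lambda|u\cdot z|}2\Big)+\frac{\kappa\tau}\zeta\Big(\frac{2\lambda\gamma}\tau+\frac{\sigma\|z\|}2\Big)\\
&\le-\frac{\kappa\tau}8\mathbf 1\{|u\cdot z|\ge\Delta\}+\kappa\tau\Big(\frac q{320}+\frac{q\|z\|}{320B\sqrt d}\Big).
\end{aligned}$$
Call $w$ *bad* if the component $u_\perp$ of $u$ orthogonal to $w$ has norm at least $\alpha$. Since $u\cdot z=u_\perp\cdot x$, (12) shows that $|u\cdot z|\ge\Delta$ with probability at least $q$ when $w$ is bad. Averaging over $x$ gives
$$\mathbb E_{x,y}G(p^+)-G(p)\le\frac{\kappa\tau q}8\Big(\frac1{20}-\mathbf 1\{w\text{ is bad}\}\Big).$$
Run $T=\lceil160\,G(p_0)/(\kappa\tau q)\rceil=O(d\tau^{-2}\ln(1/\epsilon))$ rounds, and output the classifier of a uniformly random round. Summing the last inequality and using $G\ge0$ shows that the output is bad with probability at most $1/10$.

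*Amplification.* Make $O(\ln(2/\delta))$ runs on fresh points. The bound $1/10$ holds conditionally on earlier runs. By Azuma's inequality, with probability $1-\delta/3$ more than half of the outputs span lines within angle $2\alpha$ of the line of $u$. Select an output whose line is within $4\alpha$ of more than half of these output lines. By the triangle inequality, it is within $6\alpha$ of the line of $u$.

*Orientation.* Let $w$ be the orientation of the selected line with $w\cdot u>0$. Write $u=w\cos\phi+v\sin\phi$, where $v\perp w$ is a unit vector and $\phi\le6\alpha$. Draw fresh points conditioned on $|w\cdot x|\ge1/4$. This event has probability at least $1/2$ and does not depend on the orientation.

At such a point, $w$ and $u$ disagree only if $|v\cdot x|\ge\frac14\cot\phi$. This has conditional probability $O(e^{-c'/\alpha})$ for an absolute $c'>0$. Since $1/\alpha\ge\ln(8/\tau)/c_0$, the probability is at most $\tau/4$ when $c_0$ is small. Hence $\mathbb E[y\operatorname{sign}(w\cdot x)]\ge\tau/2$. A vote over $O(\tau^{-2}\ln(2/\delta))$ such points distinguishes $w$ from $-w$ with probability $1-\delta/3$. Finally, $\operatorname{err}(w)=O(\alpha)\le\epsilon$.

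Each label uses $O(1/(\tau\epsilon))$ unlabeled points in expectation. The remaining failure probability $\delta/3$ covers the implementation in Section 3.3. □

For fixed $\delta$, Theorem 2 matches the lower bound of [12] up to a constant. That bound applies here because normalized Gaussian points are uniform on the sphere. Passive learning needs $\Omega(d/\epsilon)$ labels on the sphere even without noise [25].

### 4.3 Passive Learning

The passive corollary in [1] divides (1) by the probability of drawing a point that changes the model. Update (3) gives a passive bound that needs no such parameter and guarantees accuracy.

**Theorem 3.** *Let examples be i.i.d. from any distribution satisfying $\|x\|\le R$, $|u\cdot x|\ge\rho$ and (2). Let $0<\epsilon\le\tau/2$ and $\ell=\sqrt{2\ln(1/\epsilon)}$. From*
$$n=\big\lceil2K^2\Lambda(\rho/\ell)/\epsilon^2\big\rceil$$
*examples, one can compute in polynomial time a randomized classifier whose expected misclassification probability is at most $\eta+3\epsilon$.*

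*Proof.* Apply (3) to every example, with $z=x$, $\beta=\tau-\epsilon$, $\kappa=\epsilon/(4K^2)$ and $a\le s\le(1+\epsilon)a$. Let
$$h_t(x)=\frac{\mathbb E_p\,\theta\cdot x}{a_p(x)}\in[-1,1],$$
where $p$ is the model before example $t$. Since $1-\epsilon\le a/s\le1$, the first term of (8) is at most $\kappa(y\,h_t(x)-\tau+4\epsilon)$.

Take $Q$ from (7) with $r=\rho/\ell$. Under $Q$, the variable $\operatorname{sign}(u\cdot x)\,\theta\cdot x$ is Gaussian with mean $m=\lambda|u\cdot x|$ and standard deviation at most $m/\ell\le m$. Its negative part has mean at most $me^{-\ell^2/2}/\sqrt{2\pi}\le\epsilon m/2$. Thus
$$\beta\,\mathbb E_Q|\theta\cdot x|\le\beta(1+\epsilon)m\le\tau m.$$
By (2), the second bracket in (8) therefore has nonnegative expectation. Summing (8) gives
$$\frac1n\sum_{t=1}^n\mathbb E[y\,h_t(x)]\ge\tau-4\epsilon-\frac{\Lambda(\rho/\ell)}{2\kappa n}\ge\tau-5\epsilon.$$
Choose $t$ uniformly, and predict $+1$ with probability $(1+h_t(x))/2$. The expected error is at most $(1-\tau+5\epsilon)/2=\eta+5\epsilon/2$. Estimating $h_t$ by sampling, with mean absolute error $\epsilon$, adds at most $\epsilon/2$. □

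This sample size is $\tilde O(\min\{R^2/\rho^2,\ d\ln(2R/\rho)\}/\epsilon^2)$. The first term agrees with [17, 18] up to logarithms, and the second improves on them when $d$ is well below $R^2/\rho^2$. Their algorithms return a halfspace, whereas this classifier is randomized.

## 5 Linkage with Simple Margin

The simple margin rule [2] requests the unlabeled point that minimizes $|w\cdot x|$. Whenever $\Omega$ is nonempty, that point belongs to $\Omega$. Theorem 1 holds for every selection rule, so it has the following consequence.

**Corollary.** *Under the hypotheses of Theorem 1, simple margin selection combined with the other steps of Algorithm 1 empties the band within the bound (10).*

The corollary concerns the model trained by (3). It makes no claim about an SVM retrained with the hinge loss.

## 6 Lower Bounds

### 6.1 The Original Update

The update $w\leftarrow w+yx$ analyzed in [1] cannot satisfy Theorem 1, even in the plane with clean labels. The reason is its shrinking angular step, which also underlies the lower bound of [26].

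Start from a unit vector $w_1$. Let $x_t$ be a unit vector orthogonal to $w_t$, alternately to its left and right, and put $w_{t+1}=w_t+x_t$. Then $\|w_t\|^2=t$, and step $t$ rotates the model by $\phi_t=\arctan t^{-1/2}$.

The sequence $\phi_t$ is convex and decreases to zero. The directions therefore converge to a unit vector $u$, and the angle from $w_t$ to $u$, measured toward $x_t$, is
$$\phi_t-\phi_{t+1}+\phi_{t+2}-\cdots\in[\phi_t/2,\ \phi_t].$$
Consequently $u\cdot x_t\ge\frac12\sin\phi_t=1/(2\sqrt{t+1})$.

The pool $x_1,\dots,x_T$, labeled $+1$, has margin at least $\rho=1/(2\sqrt{T+1})$. With ties broken by index, the original MMC requests all $T=1/(4\rho^2)-1$ labels. Algorithm 1 with $\gamma=\rho/2$ requests $O(\ln(1/\rho))$.

### 6.2 Arbitrary Updates

For small margins, no update rule improves on Theorem 1 when band points are supplied adaptively.

**Proposition.** *Let $d\ge3$, $R=1$ and $\rho\le(\tau/d)^{16}$. Consider any learner that computes a unit vector $w_t$ from past examples and requests the label of each supplied point in its band. There are a target and an adaptive supply of points, satisfying the hypotheses of Theorem 1, that force $\Omega(d\tau^{-2}\ln(1/\rho))$ requests in expectation.*

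*Proof.* Let $T=\lfloor d\ln(1/\rho)/(32\tau^2)\rfloor\ge1$. Since $d/\tau^2\le\rho^{-1/8}$ and $\ln(1/\rho)\le8\rho^{-1/8}$, we have $T\le\rho^{-1/4}/4$.

Draw $u$ uniformly from the sphere. For $t\le T$, draw $x_t$ uniformly among the unit vectors orthogonal to $w_t$, and flip its label with probability exactly $\eta$. Given the past, $x_t$ is independent of $u$. Its label carries at most
$$\mathrm{KL}(\mathrm{Ber}(\eta)\,\|\,\mathrm{Ber}(1/2))\le\tau^2$$
nats about $u$. The transcript therefore has mutual information at most $T\tau^2$ with $u$.

Let $\mathcal E$ be the event that $\sin\angle(u,w_t)\le\sqrt\rho$ for some $t\le T$. For fixed $w$, the variable $\sin^2\angle(u,w)$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, so it is at most $\rho$ with probability at most $\rho^{(d-1)/2}$. If $u$ were independent of the transcript, $\mathcal E$ would thus have probability at most $T\rho^{(d-1)/2}\le\rho^{d/4}$. Fano's inequality gives
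$$\Pr[\mathcal E]\le\frac{T\tau^2+\ln2}{(d/4)\ln(1/\rho)}\le\frac14.$$

A coordinate of a uniform unit vector in $\mathbb R^{d-1}$ lies in $(-b,b)$ with probability at most $b\sqrt d$. Whenever $\sin\angle(u,w_t)>\sqrt\rho$, the conditional probability that $|u\cdot x_t|<\rho$ is therefore at most $\sqrt{d\rho}$. Since $T\sqrt{d\rho}\le1/4$, all $T$ points have margin at least $\rho$ with probability at least $1/2$.

End the supply just before the first point that violates the margin. The resulting supply is admissible and forces at least $T/2$ requests on average over $u$, hence for some $u$. □

The proposition does not cover learners that inspect the entire pool to search for an empty band.

## 7 Conclusions

Replacing the gradient step of MMC by a normalized log-concave update removes the need for separable labels. It also lowers the number of requests from order $R^2/\rho^2$ to order $d\ln(1+R^2/(d\rho^2))$, with noise costing a factor $(1-2\eta)^{-2}$. The same update is minimax optimal on isotropic log-concave data at fixed confidence. The method needs an upper bound on the noise rate and a log-concave sampler. Whether it can achieve an additive, rather than multiplicative, dependence on $\ln(1/\delta)$ remains open.
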